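# A Dimension-Free Interior Point Bound for All but an ε-Fraction of the Complementarity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a monotone linear complementarity problem with $n$ pairs and a strictly feasible starting point. We make one change to Darvay's full Newton step method: a pair that moves too far in one step keeps its current linearization for the rest of the run. After at most $16L^2/\epsilon$ steps, the linear equations hold exactly, and all but $\epsilon n$ pairs are positive with product at most $\eta$ times the largest initial product. Here $L$ is $\ln(1/\eta)$ plus the logarithm of the ratio between the extreme initial products. The bound involves neither $n$ nor the matrix. The exceptional pairs may violate their sign constraints. This is unavoidable for deterministic methods that access the matrix only through Newton systems: if the signs are kept, $\Omega(n^{1/4})$ systems are needed. We extend the upper bound to $P_*(\kappa)$ problems, to positive definite problems without a starting point, and to semidefinite problems started on the central path, where the exceptional part has rank at most $2\epsilon n$.

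**Keywords** interior-point methods · linear complementarity problems · full Newton step · concave functions · dimension-free complexity

**Mathematics Subject Classification** 90C33 · 90C51 · 90C60

## 1 Introduction

Interior point methods (IPMs) reduce the gap of a monotone linear complementarity problem (LCP) by a factor $\eta$ in $O(\sqrt n\ln(1/\eta))$ Newton steps from a central point [8]. For linear and semidefinite optimization, $n$ can be replaced by the number of equations, up to logarithmic factors [9, 15]. These bounds all grow as a power of a dimension, and such growth does occur for standard path-following methods [12, 16].

Haddou, Migot and Omer [5], building on Darvay [3], transform the centering equation by a concave function $\varphi$ and stop when

$$\sum_{i=1}^n\varphi(z_is_i)\le n\epsilon .$$

They obtain the classical $\sqrt n$ bound, and leave open what can be gained from $\varphi$ farther from the central path. Their family contains bounded functions, such as $t/(t+c)$ for $c>0$. When $c$ is small, the test then essentially counts the pairs that are not yet complementary. This raises a question that the usual gap does not: how many Newton steps are needed to satisfy *most* of the complementarity conditions to high accuracy?

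We show that the answer does not depend on the dimension, provided that the exceptional pairs are also released from their sign constraints. From a central point, $O(\epsilon^{-1}\ln^2(1/\eta))$ full Newton steps reduce all but $\epsilon n$ of the products by the factor $\eta$. This holds for every monotone LCP, with no assumption of nondegeneracy, conditioning or randomness. We also prove, for deterministic methods based on Newton systems, that no dimension-free bound exists if all signs must be kept.

We know of no earlier bound for general monotone LCPs, or for general linear programs, that is both independent of the dimension and polylogarithmic in the accuracy. Splitting methods have dimension-free rates, but these are polynomial in the accuracy. For instance, the rate of Halpern's iteration [10] and Chebyshev's inequality give residual $\eta$ on all but $\epsilon n$ coordinates after $O(\eta^{-1}\epsilon^{-1/2})$ steps, when the initial distance to a solution is $O(\sqrt n)$.

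Several ingredients are borrowed. The direction is Darvay's [3], and its tangent form below is the linearization used by Permenter [14]. The targets follow the approach of [7]. Separate treatment of the few coordinates with a large step appears in maximum flow algorithms, which delete or reweight congested edges [1, 11]. The exchange between iterations and unresolved coordinates recalls the early termination of matching algorithms [4, 6].

Section 2 describes the method, and Section 3 proves the main result, Theorem 3.1. Section 4 gives two extensions. Section 5 contains the lower bound.

### Notations

Products, quotients, square roots and maxima of vectors are taken componentwise. The vector of ones is $\mathbf e$, and $e_i$ is the $i$-th coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a probability vector $\pi$ and an index set $F$, we set $\pi(F)=\sum_{i\in F}\pi_i$. A matrix $M$ is called positive (semi)definite when its symmetric part is.

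## 2 Preliminaries and Problem Settings

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem is

$$s=Mz+q,\qquad z,s\ge0,\qquad zs=0. \tag{LCP}$$

Let $\mathcal F_+=\{(z,s)>0: s=Mz+q\}$. The matrix $M$ is $P_*(\kappa)$, with $\kappa\ge0$, if

$$u^TMu\ \ge\ -4\kappa\sum_{i=1}^n\max\{0,u_i(Mu)_i\}\qquad\forall u\in\mathbb R^n. \tag{1}$$

The monotone case is $\kappa=0$. Throughout, $K:=1+4\kappa$.

Given $(z,s)\in\mathcal F_+$ and a target $\mu>0$ in $\mathbb R^n$, Darvay's direction is the Newton direction for $\sqrt{zs}=\sqrt\mu$:

$$\Delta s=M\Delta z,\qquad s\Delta z+z\Delta s=2(\sqrt{\mu zs}-zs).$$

Define

$$\hat z=\sqrt{\mu z/s},\qquad \hat s=\sqrt{\mu s/z}. \tag{2}$$

Dividing the second Newton equation by $\sqrt{\mu zs}$ shows that the full step leads to the solution of

$$s^+=Mz^++q,\qquad z^+/\hat z+s^+/\hat s=2\mathbf e. \tag{3}$$

Thus each hyperbola $z_is_i=\mu_i$ is replaced by its tangent at $(\hat z_i,\hat s_i)$. We can write

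$$z^+=\hat z(\mathbf e+r),\qquad s^+=\hat s(\mathbf e-r), \tag{4}$$

where $r_i$ is the position of pair $i$ on its tangent.

The classical analysis moves the target slowly enough that every $|r_i|$ is small. We move it at a speed independent of $n$. When $|r_i|$ is large, we *freeze* pair $i$, which means that its tangent is never updated again. Its variables continue to move along that line.

> **Algorithm 1: Full Newton step IPM with freezing**
>
> **Input:** $\kappa$; a point $(z^0,s^0)\in\mathcal F_+$; targets $\mu^1,\dots,\mu^N>0$.
>
> Set $(z,s):=(z^0,s^0)$, $A_1:=\{1,\dots,n\}$ and $\tau:=1/(2\sqrt K)$. For $k=1,\dots,N$:
> 1. For $i\in A_k$, compute $(\hat z_i,\hat s_i)$ from (2) with $\mu=\mu^k$. Leave the other components unchanged.
> 2. Replace $(z,s)$ by the solution of (3), and define $r^k$ by (4).
> 3. Set $A_{k+1}:=\{i\in A_k: |r_i^k|\le\tau\}$.
>
> **Output:** $(z,s)$ and $F:=\{1,\dots,n\}\setminus A_{N+1}$.

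The algorithm is well defined. The *active* pairs, those in $A_k$, are positive by (4), since $\tau\le1/2$. A solution $u$ of the homogeneous version of (3) satisfies $u_i(Mu)_i=-(\hat s_i/\hat z_i)u_i^2$ for all $i$. By (1) it is zero, so (3) has a unique solution. Each iteration solves one Newton system and uses no line search.

## 3 Dimension-Free Complexity

In this section $M$ is $P_*(\kappa)$. We fix a probability vector $\pi>0$, which measures the exceptional set, and a parameter $\theta\in(0,1/16]$. The main case is $\pi=\mathbf e/n$.

A step that changes the target by a relative amount of order $\theta$ will freeze a set of measure $O(K^2\theta^2)$. Since $O(L/\theta)$ steps are needed, the total loss is $O(K^2\theta L)$. Sections 3.1 to 3.3 prove the estimate for one step, Section 3.4 builds the targets, and Section 3.5 concludes.

### 3.1 Proximity Measure

Set $\mu^0=z^0s^0$. We call the targets *admissible*, with levels $\ell_0,\dots,\ell_N>0$, if for all $k\ge1$

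$$\mu^k\ge\ell_k\pi,\qquad \sqrt{\ell_{k-1}}\le\frac{\sqrt{\ell_k}}{1-\theta},\qquad \big\|\sqrt{\mu^k}-\sqrt{\mu^{k-1}}\big\|\le\frac{\theta\sqrt{\ell_k}}{1-\theta}. \tag{5}$$

Let $(z^k,s^k)$ be the iterate after step $k$. The proximity before this step is a mean square over the active pairs:

$$\delta_k^2:=\frac1{\ell_k}\sum_{i\in A_k}\Big(\sqrt{\mu_i^k}-\sqrt{z_i^{k-1}s_i^{k-1}}\Big)^2 .$$

For a frozen pair, let $m_i:=\hat z_i\hat s_i$, which is its target at the time of freezing. We measure the size of step $k$ by

$$\rho_k^2:=\frac1{\ell_k}\Big(\sum_{i\in A_k}\mu_i^k(r_i^k)^2+\sum_{i\notin A_k}m_i(r_i^k-r_i^{k-1})^2\Big),\qquad \rho_0:=0 .$$

### 3.2 Error Bound of the Newton Step

Frozen pairs move along lines of negative slope, so they enter the next estimate with a favourable sign.

**Lemma 3.1** *Let $\Delta z=z^k-z^{k-1}$ and $\Delta s=s^k-s^{k-1}$. Then*

$$\ell_k\rho_k^2=\ell_k\delta_k^2-\Delta z^T\Delta s, \tag{6}$$

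*and $\rho_k\le\sqrt K\,\delta_k$.*

*Proof* For $i\in A_k$, let $p_i=1-\sqrt{z_i^{k-1}s_i^{k-1}/\mu_i^k}$. By (2), we have $z_i^{k-1}=\hat z_i(1-p_i)$, $s_i^{k-1}=\hat s_i(1-p_i)$ and $\hat z_i\hat s_i=\mu_i^k$. With (4), this gives

$$\Delta z_i\Delta s_i=\mu_i^k\big(p_i^2-(r_i^k)^2\big).$$

For $i\notin A_k$, both iterates lie on the same tangent, so

$$\Delta z_i\Delta s_i=-m_i(r_i^k-r_i^{k-1})^2\le0 .$$

Summing over $i$ proves (6), because $\sum_{i\in A_k}\mu_i^kp_i^2=\ell_k\delta_k^2$. The same formulas show that the positive terms $\Delta z_i\Delta s_i$ add up to at most $\ell_k\delta_k^2$. Since $\Delta s=M\Delta z$, inequality (1) yields $-\Delta z^T\Delta s\le4\kappa\ell_k\delta_k^2$. □

Note that the proof of (6) does not use the equation $s=Mz+q$.

### 3.3 Frozen Pairs and Decrease of the Proximity Measure

**Lemma 3.2** *If $\mu^k\ge\ell_k\pi$, then*

$$\pi(A_k\setminus A_{k+1})\le4K\rho_k^2, \tag{7}$$

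$$\sum_{i\in A_{k+1}}\Big(\sqrt{\mu_i^k}-\sqrt{z_i^ks_i^k}\Big)^2\le\frac{\ell_k\rho_k^2}{12K}. \tag{8}$$

*Proof* A pair frozen at step $k$ contributes at least $\pi_i\tau^2=\pi_i/(4K)$ to $\rho_k^2$. This gives (7).

For $i\in A_{k+1}$ and $r=r_i^k$, we have $z_i^ks_i^k=\mu_i^k(1-r^2)$ and $|r|\le\tau\le1/2$. Hence

$$0\le1-\sqrt{1-r^2}=\frac{r^2}{1+\sqrt{1-r^2}}\le\frac{\tau|r|}{\sqrt3}=\frac{|r|}{\sqrt{12K}} .$$

Squaring, multiplying by $\mu_i^k$ and summing gives (8). □

**Proposition 3.1** *For admissible targets, every step satisfies*

$$\rho_k\le2\theta\sqrt K\qquad\text{and}\qquad\pi(A_k\setminus A_{k+1})\le16K^2\theta^2 .$$

*Proof* Assume that $\rho_{k-1}\le2\theta\sqrt K$. Inequality (8) also holds for $k=0$, where both sides vanish. The triangle inequality, (8) and (5) give

$$\delta_k\le\frac1{1-\theta}\Big(\frac{\rho_{k-1}}{\sqrt{12K}}+\theta\Big)\le\frac{16}{15}\Big(\frac1{\sqrt3}+1\Big)\theta\le2\theta .$$

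Lemma 3.1 completes the induction, and (7) gives the second bound. □

### 3.4 Updating Parameter Strategy

Let $\underline\omega$ and $\overline\omega$ be the smallest and largest of the numbers $z_i^0s_i^0/\pi_i$. For an accuracy $\eta\in(0,1/3]$, set

$$L:=\ln(\overline\omega/\underline\omega)+\ln(1/\eta)\ \ge\ 1 .$$

Starting from $\ell_0=\underline\omega$, we first raise the small targets and then lower all of them.

- **Raising.** Until the level equals $\overline\omega$, set $\ell_k=\min\{\overline\omega,(1-\theta)^{-2}\ell_{k-1}\}$ and $\mu^k=\max\{\mu^0,\ell_k\pi\}$.
- **Lowering.** Then, until the level is at most $\eta\overline\omega$, set $\ell_k=(1-\theta)^2\ell_{k-1}$ and $\mu^k=\ell_k\pi$.

**Lemma 3.3** *These targets are admissible. Moreover,*

$$\mu^k\le\overline\omega\pi,\qquad N\le L/\theta,\qquad \sum_{k=1}^N\sqrt{\ell_k}\le2\sqrt{\overline\omega}/\theta .$$

*Proof* The raising phase ends at $\mu=\overline\omega\pi$, and no target exceeds this vector. In both phases,

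$$\big|\sqrt{\mu_i^k}-\sqrt{\mu_i^{k-1}}\big|\le\sqrt{\pi_i}\,\big|\sqrt{\ell_k}-\sqrt{\ell_{k-1}}\big|,$$

and (5) follows. The two phases together take at most $L/(2\theta)+2\le L/\theta$ steps. Summing geometric series, they contribute at most $\sqrt{\overline\omega}(1/\theta+1)$ and $\sqrt{\overline\omega}(1/\theta-1)$ to $\sum_k\sqrt{\ell_k}$. □

### 3.5 Complexity Analysis

**Theorem 3.1** *Let $M$ be $P_*(\kappa)$, let $(z^0,s^0)\in\mathcal F_+$, and let $\pi>0$ be a probability vector. Let $\epsilon\in(0,1]$ and $\eta\in(0,1/3]$. With the targets of Section 3.4 and $\theta=\epsilon/(16K^2L)$, Algorithm 1 stops after at most*

$$\frac{16(1+4\kappa)^2L^2}{\epsilon}$$

*full Newton steps. Its output satisfies $s=Mz+q$ and:*

*(i) $\pi(F)\le\epsilon$;*

*(ii) $z_i>0$, $s_i>0$ and $z_is_i\le\eta\,\overline\omega\,\pi_i$ for every $i\notin F$;*

*(iii) $\sum_{i\in F}|z_is_i|\le17K\overline\omega$.*

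*Proof* The number of steps comes from Lemma 3.3. By Proposition 3.1,

$$\pi(F)\le16K^2\theta^2N\le16K^2\theta L=\epsilon .$$

Statement (ii) follows from (4), $|r_i^N|\le1/2$ and $\mu^N\le\eta\overline\omega\pi$.

For (iii), consider a pair frozen at step $j$. Then $m_i=\mu_i^j$ and

$$r_i^N=r_i^j+\sum_{k>j}(r_i^k-r_i^{k-1}).$$

The vector $(\sqrt{m_i}\,r_i^N)_{i\in F}$ is therefore a sum of $N$ vectors, the $k$-th of which has norm at most $\sqrt{\ell_k}\rho_k$. By Proposition 3.1 and Lemma 3.3, its norm is at most $4\sqrt{K\overline\omega}$. Finally, $|z_is_i|\le m_i+m_i(r_i^N)^2$ and $\sum_{i\in F}m_i\le\overline\omega$. □

The choice $\kappa=0$, $\pi=\mathbf e/n$ is the statement in the abstract.

*Remark 1* If $\pi$ is proportional to $z^0s^0$, then $L=\ln(1/\eta)$, however badly the start is centered. The exceptional pairs then account for at most an $\epsilon$-fraction of the initial gap.

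*Remark 2* If $\pi=\mathbf e/n$ and $\theta<1/(4K\sqrt n)$, Proposition 3.1 shows that no pair is ever frozen. We then recover the classical $O(K\sqrt nL)$ bound. Theorem 3.1 gives a smaller count once $\epsilon$ is large compared with $KL/\sqrt n$.

We now return to the stopping test of [5].

**Corollary 3.1** *In Theorem 3.1, take $\pi=\mathbf e/n$ and let $\bar\mu=\max_i z_i^0s_i^0$. For every concave nondecreasing $\varphi$ with $\varphi(0)=0$,*

$$\frac1n\sum_{i=1}^n\varphi(|z_is_i|)\le\varphi(\eta\bar\mu)+\epsilon\,\varphi(17K\bar\mu/\epsilon).$$

*Proof* Here $\overline\omega=n\bar\mu$. Use (ii) outside $F$. If $F$ is nonempty, Jensen's inequality and (iii) bound the sum over $F$ by $|F|\,\varphi(17Kn\bar\mu/|F|)$. This expression is nondecreasing in $|F|$, and $|F|\le\epsilon n$. □

Suppose that $\varphi$ is continuous and that $\varphi(t)/t\to0$ as $t\to\infty$. Then the right-hand side tends to zero with $\epsilon$ and $\eta$. This covers every nonlinear example in [5]. For these functions, the test with absolute values is met in a number of steps independent of $n$, with at most $\epsilon n$ sign violations.

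**Corollary 3.2** *Consider a linear program $\min\{c^Tx: Bx\ge b,\ x\ge0\}$ with $n$ inequalities in total, and a strictly feasible primal-dual pair. Let $\bar\mu$ and $L$ be defined from this pair, with $\pi=\mathbf e/n$. In at most $16L^2/\epsilon$ Newton steps, one finds a point $x$ and a set $F$ of at most $\epsilon n$ inequalities with the following property. The point $x$ is feasible and $n\eta\bar\mu$-optimal for the program in which each inequality of $F$ is replaced by the parallel equation through $x$.*

*Proof* The optimality conditions form a monotone LCP. Its $i$-th pair consists of the slack $g_i(x)$ and the multiplier $\lambda_i$ of inequality $i$. Apply Theorem 3.1. The linear equations give $c^T(x'-x)=\sum_i\lambda_i(g_i(x')-g_i(x))$ for all $x'$. If $x'$ is feasible for the modified program, this sum is at least $-\sum_{i\notin F}\lambda_ig_i(x)\ge-n\eta\bar\mu$. □

Linear systems can be solved in arithmetic depth $O(\log^2n)$ [2]. Counting square roots as single operations, the method therefore has polylogarithmic depth whenever $K$, $L$ and $1/\epsilon$ are polylogarithmic in $n$.

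## 4 Two Extensions

### 4.1 Positive Definite Problems without a Starting Point

Every positive definite matrix has the form $M+\sigma I$, with $M$ positive semidefinite and $\sigma>0$. For such matrices we can dispense with the starting point by first decreasing a regularization parameter. Regularized central paths are classical; see [18].

**Theorem 4.1** *Let $M$ be positive semidefinite, $\sigma>0$, $q\ne0$, $\epsilon\in(0,1]$ and $\eta\in(0,1/3]$. Set*

$$L=\ln\frac{1+\|M\|/\sigma}{\epsilon\eta}.$$

*In $O(L^2/\epsilon)$ full Newton steps, one finds $(z,s)$ with $s=(M+\sigma I)z+q$ such that all but $\epsilon n$ pairs satisfy $z_i,s_i>0$ and $z_is_i\le\eta\|q\|^2/(n\sigma)$.*

*Proof* Take $K=1$, $\pi=\mathbf e/n$ and $\ell=\|q\|^2/\sigma$. Define

$$\sigma_1=(\|M\|+\sigma)/\theta^2,\qquad\sigma_k=\max\{\sigma,(1-\theta)\sigma_{k-1}\}.$$

Start from $z^0=\sqrt{\ell/(n\sigma_1)}\,\mathbf e$ and $s^0=\sigma_1z^0$, so that $z^0s^0=\ell\pi$. In a first phase, run Algorithm 1 with the constant target $\ell\pi$, using the matrix $M+\sigma_kI$ at step $k$, until $\sigma_k=\sigma$.

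Let $b^k=(M+\sigma_kI)z^{k-1}+q-s^{k-1}$. Then $\Delta s=(M+\sigma_kI)\Delta z+b^k$, so

$$-\Delta z^T\Delta s\le\|b^k\|\,\|\Delta z\|-\sigma_k\|\Delta z\|^2\le\frac{\|b^k\|^2}{4\sigma_k}.$$

We claim that the last quantity is at most $\theta^2\ell$. For $k=1$, we have $b^1=Mz^0+q$, and

$$\frac{\|b^1\|^2}{4\sigma_1}\le\frac\ell2\Big(\frac{\|M\|^2}{\sigma_1^2}+\frac\sigma{\sigma_1}\Big)\le\theta^2\ell .$$

For $k\ge2$, write $(z,s)=(z^{k-1},s^{k-1})$. Every pair, frozen or not, lies on a tangent of the hyperbola with product $\ell/n$. Hence

$$\ell\ge z^Ts\ge\sigma_{k-1}\|z\|^2+q^Tz\ge\frac{\sigma_{k-1}}2\|z\|^2-\frac{\|q\|^2}{2\sigma_{k-1}},$$

which gives $\sigma_{k-1}\|z\|^2\le3\ell$. Since $b^k=(\sigma_k-\sigma_{k-1})z$, we obtain

$$\frac{\|b^k\|^2}{4\sigma_k}\le\frac{3\theta^2\ell}{4(1-\theta)}\le\theta^2\ell .$$

This proves the claim.

By (6) and (8), $\rho_k^2\le\rho_{k-1}^2/12+\theta^2$. Thus $\rho_k\le2\theta$ throughout the first phase. We continue with the lowering phase of Section 3.4 for the matrix $M+\sigma I$, keeping the frozen set, until the level is at most $\eta\ell$. The induction in Proposition 3.1 applies to these steps. By (7), each step of either phase freezes at most $16\theta^2n$ pairs.

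Choose $\theta=c\epsilon/L$, with an absolute constant $c\le1/16$. The number of steps is $O((1+\ln(1/c))L/\theta)$. The frozen fraction is therefore $O(c(1+\ln(1/c)))\,\epsilon$, which is at most $\epsilon$ for $c$ small enough. □

### 4.2 Semidefinite Problems

Let $\mathcal W$ be an affine space of pairs of symmetric $n\times n$ matrices. We assume that it has dimension $n(n+1)/2$ and that its directions satisfy $\operatorname{tr}(\Delta X\Delta S)\ge0$. The monotone semidefinite LCP asks for $(X,S)\in\mathcal W$ with $X,S\succeq0$ and $XS=0$. It includes primal-dual pairs of semidefinite programs. Here rank takes the place of cardinality.

**Theorem 4.2** *Let $(X^0,S^0)\in\mathcal W$ be positive definite with $X^0S^0=\mu_0I$. Let $\epsilon\in(0,1]$ and $\eta\in(0,1/3]$. In at most $16\epsilon^{-1}\ln^2(1/\eta)$ full Newton steps, each followed by one eigendecomposition, one finds $(X,S)\in\mathcal W$ and $X',S'\succeq0$ such that*

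$$\operatorname{rank}(X-X')\le2\epsilon n,\qquad\operatorname{rank}(S-S')\le2\epsilon n,$$

*and all eigenvalues of $X'S'$ are at most $\eta\mu_0$.*

*Proof* We apply the matrix form of Darvay's direction [17] to a shrinking block. Take $\theta=\epsilon/(16\ln(1/\eta))$ and $\mu_k=(1-\theta)^{2k}\mu_0$.

We maintain an invertible matrix $G$ and an index set $A$ such that $\tilde X=G^{-1}XG^{-T}$ and $\tilde S=G^TSG$ have the same $A\times A$ block $V$, which is diagonal and positive. Initially, $A=\{1,\dots,n\}$, $G=(X^0/\sqrt{\mu_0})^{1/2}$ and $V=\sqrt{\mu_0}I$.

At step $k$, take the direction of $\mathcal W$ for which $\Delta\tilde X+\Delta\tilde S$ equals $2(\sqrt{\mu_k}I-V)$ on this block and zero elsewhere. It exists and is unique: monotonicity makes the map to $\Delta\tilde X+\Delta\tilde S$ injective, and the dimensions agree. Monotonicity also gives

$$\|\Delta\tilde X-\Delta\tilde S\|_F\le\|\Delta\tilde X+\Delta\tilde S\|_F .$$

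After the full step, the two blocks are therefore $\sqrt{\mu_k}(I+R)$ and $\sqrt{\mu_k}(I-R)$, where

$$\rho_k:=\frac{\|R\|_F}{\sqrt n}\ \le\ \delta_k:=\frac{\|\sqrt{\mu_k}I-V\|_F}{\sqrt{n\mu_k}} .$$

Multiply $G$ on the right by an orthogonal matrix, acting on the coordinates in $A$, that makes $R=\operatorname{diag}(r_i)$. Remove from $A$ the indices with $|r_i|>1/2$. For each remaining $i\in A$, multiply column $i$ of $G$ by $((1+r_i)/(1-r_i))^{1/4}$. Both blocks become $\sqrt{\mu_k}\operatorname{diag}\big(\sqrt{1-r_i^2}\big)$, which restores the invariant.

These are exactly the scalar relations used in Lemma 3.2 and Proposition 3.1, with $K=1$ and $\pi=\mathbf e/n$. Hence at most $\epsilon n$ indices have been removed when $\mu_k$ first falls to $\eta\mu_0$ or below.

Let $\bar V$ be the final $V$ padded with zeros, and set $X'=G\bar VG^T$ and $S'=G^{-T}\bar VG^{-1}$. The matrices $\tilde X-\bar V$ and $\tilde S-\bar V$ vanish outside the union of at most $\epsilon n$ rows and $\epsilon n$ columns. This gives the rank bounds. Finally, $X'S'=G\bar V^2G^{-1}$. □

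## 5 The Sign Constraints Cannot Be Kept

Let $M$ be an unknown positive definite matrix, and let $q=\mathbf e-M\mathbf e$, so that $(\mathbf e,\mathbf e)$ is a central point. A *Newton query* consists of a vector $b$ and two nonnegative diagonal matrices $D_1,D_2$ with $D_1+D_2$ nonsingular. The answer is the pair $(u,Mu)$ such that

$$D_1u+D_2Mu=b .$$

This covers system (3) and the Newton system of any transformation $\varphi$, with any positive scaling. It also covers products with $M$, so $q$ costs one query. We use a resisting oracle in the sense of [13].

**Lemma 5.1** *Let $T\ge1$ and $n\ge3000T^4$. Any $T$ adaptive Newton queries can be answered consistently with one positive definite matrix $M$, so that the last answer $(u,Mu)$ has the following property. If $z=\mathbf e+u$ and $s=\mathbf e+Mu$ are nonnegative, then $\min\{z_i,s_i\}\ge1/2$ for at least $3n/4$ indices.*

*Proof* Let $\gamma=1-1/(2T)$. We construct $U$ with $\|U\|\le\gamma$ and set $M=(I-U)(I+U)^{-1}$. The vectors $y=u+Mu$ and $x=u-Mu$ then satisfy $x=Uy$. Since $4u^TMu=\|y\|^2-\|x\|^2$, the matrix $M$ is positive definite. After rescaling $b$, a query reads

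$$y=\Lambda Uy+b,$$

where $\Lambda=(D_2-D_1)(D_1+D_2)^{-1}$ is diagonal and $\|\Lambda\|\le1$.

*The construction.* We choose orthonormal vectors $f_1,\dots,f_T$ and disjoint index pairs $\{i_t,j_t\}$. Set

$$g_t=\frac{e_{i_t}-e_{j_t}}{\sqrt2},\qquad h_t=\frac{e_{i_t}+e_{j_t}}{\sqrt2},\qquad U_t=\gamma\sum_{l\le t}g_lf_l^T .$$

The answer to query $t$ will solve $y=\Lambda U_ty+b$ and lie in the span of $f_1,\dots,f_t$. It is then also correct for $U:=U_T$. We will ensure that

$$\Big(\sum_{l\le t}(f_l^Th_t)^2\Big)^{1/2}\le\beta:=13\sqrt{T/n}. \tag{9}$$

At query $t$, let $P$ be the orthogonal projector onto the complement of $f_1,\dots,f_{t-1}$. Put $Q=(I-\Lambda U_{t-1})^{-1}$ and $a=PQb$. Let $\Pi$ be the orthogonal projector onto the space $E$ spanned by $a$ and by the vectors $f_l$ and $P\Lambda g_l$ for $l<t$.

Since $\dim E\le2T$, at least $n/2$ indices satisfy $\|\Pi e_i\|^2\le4T/n$. At least $n/4+1$ of them are unused. Among these, choose $i_t$ and $j_t$ whose entries in $\Lambda$ differ by at most $8/n$. Then

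$$\|\Pi h_t\|\le3\sqrt{T/n},\qquad|h_t^T\Lambda g_t|\le4/n. \tag{10}$$

If $a=0$, answer $y=Qb$, and take for $f_t$ any unit vector orthogonal to $f_1,\dots,f_{t-1}$ and $h_t$. Then (9) follows from (10).

If $a\neq0$, let $w=Q\Lambda g_t$, so that $w=\Lambda(U_{t-1}w+g_t)$. As $g_t$ is orthogonal to the range of $U_{t-1}$, we get $\|w\|^2\le\|(I-P)w\|^2+1$, that is, $\|Pw\|\le1$. By continuity, some $\alpha>0$ satisfies $\|a+\gamma\alpha Pw\|=\alpha$. Set

$$f_t=a/\alpha+\gamma Pw,\qquad y=Qb+\gamma\alpha w .$$

Then $Py=\alpha f_t$ and $y-\Lambda U_{t-1}y=b+\gamma\alpha\Lambda g_t$, so $y$ is an answer of the required form. Moreover, $f_t-\gamma\Lambda g_t$ belongs to $E$ and has norm at most 2. By (10),

$$|f_t^Th_t|\le4/n+6\sqrt{T/n}.$$

The earlier vectors $f_l$ also lie in $E$, and (9) follows.

*The last answer.* Write $y=\sum_l\alpha_lf_l$, so that $x=\gamma\sum_l\alpha_lg_l$. The condition $z,s\ge0$ means that $y_i\ge|x_i|-2$ for all $i$. Hence

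$$\gamma|\alpha_l|\le h_l^Ty+3\qquad\text{for all } l.$$

Let $c_m=(\sum_{l\ge m}\alpha_l^2)^{1/2}$, with $c_{T+1}=0$. For $l\ge m$, inequality (9) gives

$$\gamma|\alpha_l|\le\Big|h_l^T\sum_{j>m}\alpha_jf_j\Big|+\beta c_1+3 .$$

The vectors $h_l$ are orthonormal. Taking the Euclidean norm over $l\ge m$ yields

$$\gamma c_m\le c_{m+1}+\sqrt T(\beta c_1+3).$$

Since $\gamma^T\ge1/2$, it follows that $c_1\le2T^{3/2}(\beta c_1+3)$. Now $2T^{3/2}\beta=26T^2/\sqrt n\le1/2$, so $c_1\le12T^{3/2}$. Therefore

$$\|u\|^2+\|Mu\|^2=\tfrac12(\|y\|^2+\|x\|^2)\le144T^3 .$$

At most $576T^3\le n/4$ indices can have $\min\{z_i,s_i\}<1/2$. □

**Theorem 5.1** *Let $k,T\ge0$ be integers with $n\ge3000(2k+1)(T+1)^4$. Consider a deterministic algorithm that accesses $M$ through at most $T$ Newton queries and outputs $z$. There is a positive definite $M$ for which, with $s=Mz+q$, at least one of the following holds:*

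*(i) more than $k$ pairs have a negative component;*

*(ii) at least $n/4$ pairs satisfy $z_i,s_i\ge1/2$.*

*Proof* Treat the output as a last query, with $D_1=I$, $D_2=0$ and $b=z-\mathbf e$. Take $M$ block diagonal, with $2k+1$ blocks of size $n'=\lfloor n/(2k+1)\rfloor$ and the identity on the remaining coordinates. Each query splits over the blocks, and we answer it in each block by Lemma 5.1.

If (i) fails, then $(z,s)$ is nonnegative on at least $k+1$ blocks. These contain at least $\frac34(k+1)n'\ge n/4$ pairs with $z_i,s_i\ge1/2$. □

With $k=0$, a deterministic method with a feasible output needs $\Omega(n^{1/4})$ Newton queries to bring more than three quarters of the products below $1/4$. With $k=\lfloor\epsilon n\rfloor$ and $\epsilon,\eta<1/4$, conclusions (i) and (ii) of Theorem 3.1 for $\pi=\mathbf e/n$ require $\Omega(\min\{n,1/\epsilon\}^{1/4})$ queries. In this model, both the sign violations and a polynomial dependence on $1/\epsilon$ are necessary.

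## 6 Conclusions

From a strictly feasible point of a monotone LCP, $O(L^2/\epsilon)$ full Newton steps satisfy all but an $\epsilon$-fraction of the complementarity conditions to high accuracy, in any dimension. The bounded concave functions of [5] are merit functions that register this progress, whereas the usual gap can be dominated by the exceptional pairs.

The guarantee is a backward one. The output nearly solves a problem that differs from the given one in a few pairs, or by matrices of low rank. We make no claim about its distance to the original solution set.

Several questions remain. The optimal exponent of $1/\epsilon$ for deterministic Newton queries lies between $1/4$ and $1$, and we have not determined it. We do not know whether $L^2$ can be replaced by $L$. Nor do we know whether the starting point can be dispensed with when the matrix is only positive semidefinite.
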